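\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\wh}{\widehat}
\newcommand{\aff}[2]{\rho(#1\,\|\,#2)}

\title{Uniqueness of local risk benchmarks, and a converse\\ to the constrained risk inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ideal risk benchmark depends on the distribution, is attained everywhere by one estimator, and cannot be beaten at one distribution without a penalty at another. We prove that, up to constants, at most one such benchmark varies polynomially with the sample size: the local testing radius. This holds in every i.i.d.\ model and for parameters in any separable metric space. Whenever the benchmark exists, so do honest adaptive confidence balls. For finite-dimensional functionals in Gaussian shift models, we give necessary and sufficient conditions for existence. They rest on a converse to the constrained risk inequality for arbitrary non-decreasing losses: any function obeying the inequality for all pairs of mixtures at sample size $n$ bounds, up to a constant, the risk of an estimator using $(8+\epsilon)n$ observations, once the error is divided by $2+\epsilon$. Neither $8$ nor $2$ can be lowered.
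\end{abstract}

\section{Introduction}

Fisher information measures the difficulty of a smooth parametric problem separately at each distribution. A single estimator attains the resulting bound everywhere, and an estimator that does much better at one point does much worse at another. Duchi and Ruan~\cite{DR} take these three properties as the standard for a lower bound, and they observe that the standard can often be met for real-valued functionals. The successes beyond parametric models, such as the results of Cai and Low~\cite{CL15} on convex regression and of Chatterjee et al.~\cite{CDLZ} on stochastic optimization, follow a common plan. One proposes the hardest two-point subproblem as the benchmark and builds an estimator to match it. One then penalizes super-efficiency using the constrained risk inequality of Brown and Low~\cite{BL}, or its extension to general losses~\cite{DR}.

This leaves three questions. Could a different benchmark have the same properties? When the two-point benchmark is unattainable, is there a replacement? And does the constrained risk inequality account for all the tradeoffs among the risks at different distributions?

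We answer these questions at the level of rates. Theorem~\ref{thm:unique} shows that the three properties determine the benchmark: at each $P$, it must be the smallest change in the parameter that a test of the simple hypothesis $P$ can detect. They also force the existence of honest confidence balls whose radius adapts to every $P$. The theorem assumes nothing about the model or the parameter. Theorem~\ref{thm:converse} shows that in Gaussian shift models the constrained risk inequality, applied to mixtures, describes all attainable risk functions. It covers any parameter set, any functional with values in $\R^k$, and any non-decreasing loss. Theorem~\ref{thm:exist} combines the two results to characterize when a benchmark exists.

Several earlier results are close to ours. Testing bounds the size of honest confidence sets~\cite{Low,RvdV}, and Cai, Low and Xia~\cite{CLX} attain the local bound under shape constraints. Beran~\cite{Beran} links super-efficiency to failure of the bootstrap in parametric models, and Brown, Low and Zhao~\cite{BLZ} show that every point can be super-efficient in function estimation. We know of no earlier uniqueness theorem for benchmarks. As for converses, Donoho and Liu~\cite{DL} and Polyanskiy and Wu~\cite{PW} show that testing and $\chi^2$ bounds give the \emph{worst-case} risk for linear functionals on convex models. Cai and Low~\cite{CL05} characterize adaptation for linear functionals over convex classes. They also give a mixture form of the constrained risk inequality for squared error~\cite{CL11}. Theorem~\ref{thm:converse} treats entire risk functions and needs neither linearity nor convexity.

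Our proofs borrow several ideas. The confidence balls use subsampling~\cite{PR}, and they work for the reason that self-similarity conditions do~\cite{PT,GN}; here the analogous condition is a conclusion rather than an assumption. We combine scales in the manner of Lepskii~\cite{Lep}. Smoothing a test by reverse hypercontractivity is an idea of Liu, van Handel and Verd\'u~\cite{LvHV}; see also Nagda and Wein~\cite{NW}. For a simple Gaussian null, a comparison between the best Hellinger and $\chi^2$ affinities appears in~\cite[Theorem 2]{Blocks}. Our Lemma~\ref{lem:smooth} is a comparison of that kind for a composite null with a separate error budget at each point. We give examples in Section~\ref{sec:examples} and prove the theorems in Section~\ref{sec:proofs}.

\section{The only possible benchmark}
\label{sec:unique}

Let $\mc{P}$ be any family of distributions, and let $\theta(P)$ take values in a separable metric space with metric $d$. We observe $n$ i.i.d.\ draws from $P\in\mc{P}$. Estimators and tests may be randomized. Constants, and the threshold implicit in ``for all large $n$,'' never depend on $P$. We write $B\asymp B'$ if $B_n(P)/B'_n(P)$ lies between two positive constants for all $P$ and all large $n$.

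A sequence of functions $B_n:\mc{P}\to(0,\infty)$, defined for $n\ge n_0$, is a \emph{rate} if there are constants $0<a\le b$ and $C_0\ge1$ such that
\begin{equation}
\label{eq:rate}
C_0^{-1}(n/m)^a\le \frac{B_m(P)}{B_n(P)}\le C_0(n/m)^b
\qquad\text{for } n\ge m\ge n_0,\ P\in\mc{P}.
\end{equation}
This allows logarithmic factors and exponents that change with $P$ and $n$. It requires no continuity in $P$.

In this section, the loss $\ell:\R_+\to\R_+$ is non-decreasing and unbounded, tends to $0$ at $0$, and satisfies $\ell(2t)\le C(1+\ell(t))$. Examples are $t^p$ for $p>0$, the Huber loss, and $\log(1+t)$. The risk relative to $B$ is
\[
\mc{R}_n(\wh\theta,P)=\E_{P^n}\left[\ell\left(\frac{d(\wh\theta,\theta(P))}{B_n(P)}\right)\right].
\]
We call a rate $B$ a \emph{benchmark} if it is achievable and penalizes super-efficiency:
\begin{itemize}
\item[(A)] $\limsup_n\inf_{\wh\theta}\sup_P\mc{R}_n(\wh\theta,P)<\infty$.
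\item[(S)] For every $M<\infty$ there is $\epsilon>0$ such that, for all large $n$, every estimator with $\mc{R}_n(\wh\theta,P_0)\le\epsilon$ at some $P_0$ has $\sup_P\mc{R}_n(\wh\theta,P)>M$.
\end{itemize}
The \emph{local testing radius} $\tau_n(P_0)$ is the infimum of those $u\ge0$ for which some test of
\[
P=P_0\qquad\text{against}\qquad P\in\mc{P},\ \ d(\theta(P),\theta(P_0))>u,
\]
based on $n$ observations, has all error probabilities at most $1/4$.

\begin{theorem}
\label{thm:unique}
Let $B$ be a benchmark.
\begin{itemize}
\item[(i)] $B\asymp\tau$. In particular, any two benchmarks are equivalent, even if they come from different losses.
\item[(ii)] For each $\gamma\in(0,1)$, there are estimators $T_n$, data-dependent radii $\wh r_n$, and $C_\gamma<\infty$ such that, for all large $n$ and all $P\in\mc{P}$,
\[
P^n\big(d(T_n,\theta(P))\le\wh r_n\big)\ge1-\gamma
\qquad\text{and}\qquad
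\E_{P^n}\big[\ell(\wh r_n/B_n(P))\big]\le C_\gamma .
\]
\end{itemize}
\end{theorem}

Thus a benchmark can exist only if, at every distribution, estimating the parameter is no harder than detecting that it has changed. The constants in the conclusion depend only on those in the hypotheses, so the theorem also applies uniformly to families of models.

\begin{remark}
Uniqueness needs both inequalities in~\eqref{eq:rate}. Consider estimating $\mu$ in the model $N(\mu,1)$ with $\ell(t)=t$. On $\{\mu\ne0\}$, the rate $n^{-1/2}$ is a benchmark. The function $B_n(\mu)=|\mu|$ also satisfies (A) and (S), because by Fatou's lemma an estimator with bounded relative risk vanishes almost everywhere. On $\{0,1\}$, take any $t\in(0,1)$ and set $B_n(0)=\Phi(-t\sqrt n)$ and $B_n(1)=\Phi(-(1-t)\sqrt n)$, where $\Phi$ is the normal distribution function. These inequivalent functions all satisfy (A) and (S), by the Neyman--Pearson lemma.
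\end{remark}

In Gaussian models the benchmark has an explicit form. Let $\mc{M}$ be any set of square-summable sequences, and write the parameter as $\theta(\mu)$ for $\mu\in\mc{M}$. By sufficiency, $n$ observations with mean $\mu$ and identity covariance amount to
\begin{equation}
\label{eq:gauss}
Y=\mu+n^{-1/2}\xi,\qquad \xi_1,\xi_2,\ldots\ \text{i.i.d.\ }N(0,1).
\end{equation}
The law $P^n_\mu$ of $Y$ is defined for every real $n>0$. This setting includes the white noise model. A \emph{prior} will always be a finitely supported probability measure on $\mc{M}$, and $P^n_\pi=\int P^n_\mu\,d\pi(\mu)$. The \emph{separation} $\Delta(\pi_0,\pi_1)$ is the least distance between $\theta(\mu_0)$ and $\theta(\mu_1)$ for $\mu_i$ in the support of $\pi_i$. The $\chi^2$-affinity is $\aff{P}{Q}=\int dP^2/dQ$, and
\[
\aff{P^n_\pi}{P^n_{\mu_0}}=\iint e^{n\langle\mu-\mu_0,\,\mu'-\mu_0\rangle}\,d\pi(\mu)\,d\pi(\mu').
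\]
Define the \emph{mixture modulus}
\[
\Omega_n(\mu_0)=\sup\big\{\Delta(\delta_{\mu_0},\pi):\aff{P^n_\pi}{P^n_{\mu_0}}\le2\big\}.
\]

\begin{corollary}
\label{cor:modulus}
In the model~\eqref{eq:gauss}, every benchmark satisfies $B\asymp\Omega$.
\end{corollary}

\section{The converse inequality}
\label{sec:converse}

We remain in the model~\eqref{eq:gauss} and let $\theta:\mc{M}\to\R^k$ be arbitrary, with Euclidean distance on $\R^k$. Now $\ell:\R_+\to\R_+$ may be any non-decreasing function with $\ell(0)=0$. We say that $r:\mc{M}\to(0,\infty)$ \emph{obeys the constrained risk inequality at sample size $n$} if, for all priors $\pi_0,\pi_1$ and with $\Delta=\Delta(\pi_0,\pi_1)$,
\begin{equation}
\label{eq:cri}
\int r\,d\pi_1\ge
\left[\ell(\Delta/2)^{1/2}-\Big(\aff{P^n_{\pi_1}}{P^n_{\pi_0}}\int r\,d\pi_0\Big)^{1/2}\right]_+^2 .
\end{equation}
For point masses, this is the inequality of~\cite[Corollary 1]{DR}.

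Any upper bound $r$ on a risk function $\mu\mapsto\E^n_\mu[\ell(\|\wh\theta-\theta(\mu)\|)]$ obeys~\eqref{eq:cri}. To see this, let $E$ be the event that $\|\wh\theta-\theta(\mu)\|\ge\Delta/2$ for every $\mu$ in the support of $\pi_0$. Then $\ell(\Delta/2)P^n_{\pi_0}(E)\le\int r\,d\pi_0$ and $\ell(\Delta/2)P^n_{\pi_1}(E^c)\le\int r\,d\pi_1$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:cs}
P^n_{\pi_1}(E)^2\le\aff{P^n_{\pi_1}}{P^n_{\pi_0}}\,P^n_{\pi_0}(E).
\end{equation}
Substituting these bounds in $1\le P^n_{\pi_1}(E)+P^n_{\pi_1}(E^c)^{1/2}$ gives~\eqref{eq:cri}. The next theorem says that, up to constants, there is no other restriction.

\begin{theorem}
\label{thm:converse}
Let $\kappa>8$ and $c>2$. There is $C<\infty$, depending only on $(k,\kappa,c)$, with the following property. If $r$ obeys the constrained risk inequality at sample size $n$, then some estimator satisfies
\[
\E^{\kappa n}_\mu\left[\ell\big(\|\wh\theta-\theta(\mu)\|/c\big)\right]\le C\,r(\mu)
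\qquad\text{for all }\mu\in\mc{M}.
\]
Even for $k=1$, this is false for every $\kappa<8$, whatever $c$, and for every $c<2$, whatever $\kappa$.
\end{theorem}

A constant $r$ corresponds to minimax estimation. An $r$ that depends on the smoothness or sparsity of $\mu$ corresponds to adaptation, and an $r$ that is tiny at one point corresponds to super-efficiency. In each case, either the target is attainable up to these constants, or a single pair of priors refutes it through~\eqref{eq:cri}.

We can now say when a benchmark exists.

\begin{theorem}
\label{thm:exist}
Let $\ell(t)=t^p$ with $p>0$. A rate $B$ is a benchmark if and only if both of the following hold.
\begin{itemize}
\item[(C1)] There is $c_1>0$ such that, for all large $n$ and all priors $\pi_0,\pi_1$,
\[
\aff{P^n_{\pi_1}}{P^n_{\pi_0}}\int B_n^p\,d\pi_0\ge c_1\,\Delta(\pi_0,\pi_1)^p .
\]
\item[(C2)] For every $M<\infty$ there is $K<\infty$ such that, for all large $n$ and all $\mu_0$, some prior $\pi$ with $\aff{P^n_\pi}{P^n_{\mu_0}}\le K$ is supported on
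\[
\big\{\mu:\|\theta(\mu)-\theta(\mu_0)\|\ge\max\{MB_n(\mu),\,B_n(\mu_0)/K\}\big\}.
\]
\end{itemize}
Consequently, a benchmark exists if and only if $\Omega$ is a rate satisfying (C1) and (C2).
\end{theorem}

For $B=\Omega$, condition (C1) says that a mixed null hides no larger change in the parameter than its individual points do. The necessity of (C2) says that whenever a benchmark exists, its super-efficiency theorem has a proof by Cauchy--Schwarz with a point null.

\section{Examples}
\label{sec:examples}

Three real-valued functionals in the model~\eqref{eq:gauss} show what can happen. In the first, only the two-point modulus
\[
\omega_n(\mu_0)=\sup\{|\theta(\mu)-\theta(\mu_0)|:\mu\in\mc{M},\ n\|\mu-\mu_0\|^2\le1\}
\]
can be a benchmark. In the second, the benchmark is larger than $\omega$. In the third, there is none.

\subsection{Linear functionals on convex sets}

This setting includes the value of a convex function at a point, where Cai and Low~\cite{CL15} adopt the two-point benchmark by definition. That choice is forced.

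\begin{proposition}
If $\mc{M}$ is convex and $\theta:\mc{M}\to\R$ is affine, then every benchmark satisfies $B\asymp\omega$.
\end{proposition}

\begin{proof}
By Corollary~\ref{cor:modulus}, it suffices to show $\omega_n/2\le\Omega_n\le2\omega_n$. If $n\|\mu-\mu_0\|^2\le1$, the point mass at $(\mu+\mu_0)/2$ has affinity at most $e^{1/4}<2$. This gives the first inequality.

For the second, let $\pi$ have affinity at most $2$ and separation $\Delta>0$ from $\mu_0$. Condition $\pi$ on the more likely sign of $\theta(\mu)-\theta(\mu_0)$. The resulting prior has affinity at most $8$, so by Jensen's inequality its mean $\bar\mu$ satisfies $n\|\bar\mu-\mu_0\|^2\le\log8<4$. Since $|\theta(\bar\mu)-\theta(\mu_0)|\ge\Delta$, the point $(\bar\mu+\mu_0)/2$ shows that $\omega_n(\mu_0)\ge\Delta/2$.
\end{proof}

\subsection{A quadratic functional}

Let $\mc{M}=\R^D$ and $\theta(\mu)=\|\mu\|^2$. Here $\omega_n(0)=1/n$, which falls short of the benchmark by a factor $\sqrt D$.

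\begin{proposition}
For squared error, $B_n(\mu)=\|\mu\|/\sqrt n+\sqrt D/n$ is a benchmark, with constants independent of $D$.
\end{proposition}

\begin{proof}
Condition~\eqref{eq:rate} holds with $a=1/2$ and $b=1$. The unbiased estimator $\sum_{j\le D}Y_j^2-D/n$ has variance $4\|\mu\|^2/n+2D/n^2$, which gives (A).

Section~\ref{sec:proof-exist} shows that (C2) implies (S), so we verify (C2). Choose an orthonormal basis with $\mu_0=\|\mu_0\|e_1$. For $t\ge1$ and independent uniform signs $\sigma_j$, let $\pi$ be the law of
\[
\mu=\mu_0+\frac{t}{\sqrt n}\Big(e_1+D^{-1/4}\sum_{j=2}^D\sigma_je_j\Big).
\]
Its affinity is $e^{t^2}\cosh(t^2/\sqrt D)^{D-1}\le e^{t^2+t^4/2}$. Also $t^2\sqrt D\le n\|\mu-\mu_0\|^2\le2t^2\sqrt D$, so
\[
\theta(\mu)-\theta(\mu_0)\ge\frac{2t\|\mu_0\|}{\sqrt n}+\frac{t^2\sqrt D}{n}
\qquad\text{and}\qquad
B_n(\mu)\le\frac{\|\mu_0\|}{\sqrt n}+\frac{3t\sqrt D}{n}.
\]
The change in $\theta$ is therefore at least $\max\{tB_n(\mu)/3,\,B_n(\mu_0)\}$. Take $t=\max\{1,3M\}$.
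\end{proof}

\subsection{A real-valued functional with no benchmark}

Consider the white noise model on $[0,1]$, with signal $f$ in a ball of the H\"older norm of order $\beta>0$.

\begin{proposition}
For $\theta(f)=\int_0^1|f|$ and squared error, no benchmark exists.
\end{proposition}

\begin{proof}
We use two known rates. Over a H\"older ball, one can test $g=0$ against $\|g\|_2\ge Cn^{-2\beta/(4\beta+1)}$ with errors at most $1/4$~\cite{IS}. Apply this to $g=f-f_0$, and note that $|\theta(f)-\theta(f_0)|\le\|f-f_0\|_2$. We obtain $\sup_f\tau_n(f)\le Cn^{-2\beta/(4\beta+1)}$. By Theorem~\ref{thm:unique} and (A), a benchmark would yield an estimator with worst-case root mean squared error of at most this order. But the minimax error for the $L_1$ norm is $n^{-\beta/(2\beta+1)}$ up to logarithmic factors~\cite{LNS}, which is polynomially larger.
\end{proof}

This excludes every rate $B_n(f)$, however it depends on $f$. The argument applies to any parameter whose minimax estimation rate is slower than its worst-case testing radius.

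\section{Discussion}

Theorem~\ref{thm:unique} reduces the search for an analogue of Fisher information to the study of a single candidate. If the local testing radius fails, so does every other rate. At the level of rates, the dimension of the parameter does not decide the matter, as the last example shows. The theorem also connects two literatures: a uniform super-efficiency theorem for an attainable rate yields adaptive confidence sets, and the non-existence of such sets rules out such a theorem.

Our results have limits. They hold up to constant factors, so they do not see the Stein effect in a fixed dimension. Conditions~\eqref{eq:rate} and (S) are uniform over the model, which excludes problems where the local rate degenerates on part of it. Theorems~\ref{thm:converse} and~\ref{thm:exist} use Gaussian noise, and the estimator behind them is not computationally efficient. Finally, the constant in Theorem~\ref{thm:converse} grows with $k$, and we do not know whether larger values of $\kappa$ and $c$ would remove this dependence.

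\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:unique}}
\label{sec:proof-unique}

By (S), an estimator that attains the benchmark is never much more accurate than the benchmark. Its error on a subsample is therefore visible in the data. We use this to build confidence balls, and then use the balls to compare $B$ with $\tau$.

Throughout, $n$ is large. The growth condition on $\ell$ implies that for each $L$ there is $C_L$ with
\begin{equation}
\label{eq:doubling}
\ell(L(s+t))\le C_L\big(1+\ell(s)+\ell(t)\big)\qquad\text{for } s,t\ge0.
\end{equation}

\paragraph{An estimator with a second moment.}
We use the median device in a metric space~\cite{HS}. Let $A$ bound the relative risks of the estimators in (A). Apply them to five disjoint blocks of size $m=\lfloor n/5\rfloor$. For each of the five estimates, find the smallest closed ball centered there that contains at least three of them. Let $T_n$ be the first estimate whose ball has the least radius.

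Let $H$ be the median of the five distances to $\theta(P)$. Three estimates lie within $H$ of $\theta(P)$. The selected ball therefore has radius at most $2H$ and contains one of these three, so $d(T_n,\theta(P))\le3H$. By Markov's inequality and independence, $\ell(H/B_m(P))$ exceeds $y$ with probability at most $10(A/y)^3$. It thus has a bounded second moment. By~\eqref{eq:rate} and~\eqref{eq:doubling}, there is $V<\infty$ such that, for all $P$,
\begin{equation}
\label{eq:V}
\E_{P^n}[\ell(X_n)^2]\le V,\qquad\text{where } X_n=d(T_n,\theta(P))/B_n(P).
\end{equation}

\paragraph{The error is not too small.}
The relative risk of $T_n$ is at most $\sqrt V$ everywhere. By (S), it exceeds some $\epsilon_0>0$ everywhere. Choose $c_0>0$ with $\ell(c_0)\le\epsilon_0/2$. Then
\[
\epsilon_0/2\le\E_{P^n}[\ell(X_n)1\{X_n>c_0\}]\le\big(V\,P^n(X_n>c_0)\big)^{1/2},
\]
so that
\begin{equation}
\label{eq:anti}
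P^n(X_n>c_0)\ge q:=\epsilon_0^2/(4V)\qquad\text{for all }P.
\end{equation}

\paragraph{Confidence balls.}
Given $\gamma$, choose $t$ with $\sqrt V/\ell(t)\le\gamma/2$. Then choose an integer $N$ with $(1-q)^N\le\gamma/2$ and $c_0C_0^{-1}N^a\ge2t$. Now let $m=\lfloor n/N\rfloor$, compute independent copies $T_m^{(1)},\ldots,T_m^{(N)}$ on disjoint blocks, and set
\[
\wh r_n=\max_{j\le N}d(T_m^{(j)},T_n).
\]
By~\eqref{eq:V}, we have $d(T_n,\theta(P))\le tB_n(P)$ with probability at least $1-\gamma/2$. By~\eqref{eq:anti} and~\eqref{eq:rate}, with probability at least $1-\gamma/2$ some $j$ satisfies
\[
d(T_m^{(j)},\theta(P))>c_0B_m(P)\ge2tB_n(P).
\]
When both events occur, $\wh r_n\ge tB_n(P)\ge d(T_n,\theta(P))$. This proves the coverage claim.

For the radius, write $X_m^{(j)}=d(T_m^{(j)},\theta(P))/B_m(P)$. Then $\wh r_n/B_n(P)\le X_n+C_0(2N)^b\max_jX_m^{(j)}$. By~\eqref{eq:doubling} and~\eqref{eq:V}, there is $V_\gamma<\infty$ with
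\begin{equation}
\label{eq:U}
\E_{P^n}[\ell(U_n)^2]\le V_\gamma,\qquad\text{where } U_n=X_n+\wh r_n/B_n(P).
\end{equation}
This proves (ii). Note that $T_n$ and $V$ do not depend on $\gamma$.

\paragraph{The upper bound on $\tau$.}
Take $\gamma=1/4$ and choose $t'$ with $\sqrt{V_\gamma}/\ell(t')\le1/4$. Reject $P_0$ when $d(T_n,\theta(P_0))+\wh r_n>t'B_n(P_0)$. By~\eqref{eq:U}, the level is at most $1/4$. If $d(\theta(P),\theta(P_0))>t'B_n(P_0)$, the test rejects whenever the ball covers $\theta(P)$. Hence $\tau_n\le t'B_n$.

\paragraph{The lower bound on $\tau$.}
We show that a very accurate test would allow super-efficiency at a bounded cost. The lemma is stated in a form that also serves for Theorem~\ref{thm:exist}.

\begin{lemma}
\label{lem:notest}
Let $B$ be a benchmark and $M\ge0$. There is $\eta>0$ such that, for all large $n$ and all $P_0$, no test of $P_0$ against
\[
\mc{Q}=\big\{P:d(\theta(P),\theta(P_0))>\max\{MB_n(P),\,\eta B_n(P_0)\}\big\}
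\]
based on $n$ observations has all error probabilities at most $\eta$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be the constant that (S) provides for $M'=\sqrt V+\ell(M)+1$. Choose $\gamma$ with $\sqrt{2\gamma V}\le\epsilon/2$. Then choose $\eta\le\gamma$ with $\eta V_\gamma\le1$ and $\ell(2\eta)\le\epsilon/2$.

Suppose that the test exists. Write $\theta_0=\theta(P_0)$ and $u=\eta B_n(P_0)$. Let $E$ be the event that the test accepts and
\[
2u<d(T_n,\theta_0)\le\wh r_n .
\]
Define the Hodges-type estimator $\widetilde\theta=\theta_0$ on $E$ and $\widetilde\theta=T_n$ off $E$. Fix $P$ and put $\Delta=d(\theta(P),\theta_0)$. There are three cases.
\begin{itemize}
\item If $\Delta\le u$, then on $E$ we have $d(T_n,\theta(P))>u\ge\Delta$. Switching does not increase the loss, so $\mc{R}_n(\widetilde\theta,P)\le\sqrt V$.
\item If $\Delta\le MB_n(P)$, then $\mc{R}_n(\widetilde\theta,P)\le\sqrt V+\ell(M)$.
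\item Otherwise $P\in\mc{Q}$, so $P^n(E)\le\eta$. On $E$ we have $\Delta/B_n(P)\le U_n$. By Cauchy--Schwarz and~\eqref{eq:U}, $\mc{R}_n(\widetilde\theta,P)\le\sqrt V+\sqrt{\eta V_\gamma}\le\sqrt V+1$.
\end{itemize}
Thus $\sup_P\mc{R}_n(\widetilde\theta,P)\le M'$.

Under $P_0$, with probability at least $1-2\gamma$ the test accepts and the ball covers $\theta_0$. In that case $d(\widetilde\theta,\theta_0)\le2u$, and otherwise $\widetilde\theta=T_n$. Hence $\mc{R}_n(\widetilde\theta,P_0)\le\ell(2\eta)+\sqrt{2\gamma V}\le\epsilon$, which contradicts (S).
\end{proof}

Take $\eta$ from the lemma with $M=0$, and an odd integer $J$ with $e^{-J/8}\le\eta$. Suppose that $\tau_n(P_0)<\eta B_{Jn}(P_0)$. Apply the corresponding test to $J$ independent samples of size $n$ and take a majority vote. By Hoeffding's inequality its errors are at most $e^{-J/8}$, contradicting the lemma at sample size $Jn$. Therefore $\tau_n\ge\eta B_{Jn}\ge\eta C_0^{-1}J^{-b}B_n$, which completes the proof of (i). \qed

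\subsection{From $\chi^2$-affinities to tests}

We use two standard facts. The first is Gaussian hypercontractivity. For $\nu\ge1$ and a non-negative function $h$ on a Euclidean space, let
\[
\mathsf{U}h(x)=\E\big[h\big(\nu^{-1/2}x+(1-1/\nu)^{1/2}\xi\big)\big].
\]
Write $\|h\|_v=\E[h(\xi)^v]^{1/v}$ for $v\ne0$. If $w-1=\nu(v-1)$, then
\begin{equation}
\label{eq:hyper}
\|\mathsf{U}h\|_w\le\|h\|_v\ \ \text{when }v\ge1,
\qquad
\|\mathsf{U}h\|_w\ge\|h\|_v\ \ \text{when }v<1 .
\end{equation}
These inequalities are due to Nelson~\cite{Nelson} and Borell~\cite{Borell}, respectively.

The second fact is weak compactness of decision rules~\cite{Strasser}. In a dominated model with a compact metric decision space, the randomized rules form a compact set, on which the risk for any non-negative lower semicontinuous loss is lower semicontinuous. The model~\eqref{eq:gauss} is dominated by $P_0^n$. So for such losses, and in particular for tests, a risk bound that is attainable on every finite subset of $\mc{M}$ is attainable on $\mc{M}$.

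\begin{lemma}
\label{lem:smooth}
Let $\mc{M}_0,\mc{M}_1\subset\mc{M}$ be finite and non-empty, and let $e:\mc{M}_0\to(0,\infty)$. Suppose that
\[
\aff{P^n_{\pi_1}}{P^n_{\pi_0}}\int e\,d\pi_0\ge1
\]
for all priors $\pi_i$ on $\mc{M}_i$. Then for every $\lambda\ge1$ there is a positive statistic $W$ such that
\[
\E^{4\lambda n}_\mu[W]\le e(\mu)^\lambda\ \ \text{for }\mu\in\mc{M}_0,
\qquad
\E^{4\lambda n}_\mu[W^{-1}]\le1\ \ \text{for }\mu\in\mc{M}_1 .
\]
\end{lemma}

\begin{proof}
By sufficiency we may work in the span of $\mc{M}_0\cup\mc{M}_1$. We first find $f\ge0$ with
\begin{equation}
\label{eq:f}
\E^n_\mu[f^2]\le e(\mu)\ \ \text{on }\mc{M}_0,
\qquad
\E^n_\mu[f]\ge1\ \ \text{on }\mc{M}_1 .
\end{equation}
Let $\bar P$ be the average of the laws $P^n_\mu$ over $\mc{M}_0$. The set $F$ of non-negative functions meeting the first condition in~\eqref{eq:f} is convex and weakly compact in $L^2(\bar P)$. Each map $f\mapsto\E^n_\mu[f]$ is weakly continuous, since $dP^n_\mu/d\bar P\in L^2(\bar P)$. By the minimax theorem, it suffices to show that $\max_{f\in F}\E^n_{\pi_1}[f]\ge1$ for every $\pi_1$.

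The finitely many quadratic constraints hold strictly at $f=0$, so Lagrange duality gives
\[
\max_{f\in F}\E^n_{\pi_1}[f]
=\inf_{s>0,\,\pi_0}\ \sup_{f\ge0}\Big\{\E^n_{\pi_1}[f]-s\,\E^n_{\pi_0}[f^2]+s\int e\,d\pi_0\Big\}.
\]
The inner supremum is attained at $f=(2s)^{-1}dP^n_{\pi_1}/dP^n_{\pi_0}$. With $\rho=\aff{P^n_{\pi_1}}{P^n_{\pi_0}}$, its value is
\[
\frac{\rho}{4s}+s\int e\,d\pi_0\ge\Big(\rho\int e\,d\pi_0\Big)^{1/2}\ge1 .
\]
This proves~\eqref{eq:f}.

Next we smooth a power of $f$. Put
\[
\nu=4\lambda,\qquad \alpha=\frac{3\nu}{2(\nu-1)}\in(1,2],\qquad w=\frac{\nu-1}{3}.
\]
Then $w-1=\nu(2/\alpha-1)$, $-w-1=\nu(1/\alpha-1)$, and $\alpha w=2\lambda$. Define
\[
g(y)=\E\Big[f\Big(y+\sqrt{(1-1/\nu)/n}\;\xi\Big)^{\alpha}\Big],\qquad W=g(Y)^w .
\]
The function $g$ is positive and does not depend on $\mu$. Yet for every $\mu$ we have $g(\mu+x/\sqrt{\nu n})=\mathsf{U}h_\mu(x)$, where $h_\mu(x)=f(\mu+x/\sqrt n)^\alpha$. The two inequalities~\eqref{eq:hyper} therefore give
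\[
\E^{\nu n}_\mu[W]\le\|h_\mu\|_{2/\alpha}^{w}=\E^n_\mu[f^2]^{\lambda}
\qquad\text{and}\qquad
\E^{\nu n}_\mu[W^{-1}]\le\|h_\mu\|_{1/\alpha}^{-w}=\E^n_\mu[f]^{-2\lambda}.
\]
The lemma follows from~\eqref{eq:f}.
\end{proof}

\begin{lemma}
\label{lem:simple}
Suppose that $\aff{P^n_\pi}{P^n_{\mu_0}}\ge K$ for every prior $\pi$ on a set $\mc{Q}\subset\mc{M}$, and let $\lambda\ge1$. Then at sample size $4\lambda n$, some test of $\mu_0$ against $\mc{Q}$ has all error probabilities at most $K^{-\lambda/2}$.
\end{lemma}

\begin{proof}
If $\mc{Q}$ is empty, always accept. Otherwise, by compactness we may assume that $\mc{Q}$ is finite. Apply Lemma~\ref{lem:smooth} with $\mc{M}_0=\{\mu_0\}$ and $e=1/K$, reject when $W\ge K^{-\lambda/2}$, and use Markov's inequality for $W$ and for $W^{-1}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:modulus}}

If $u<\Omega_n(\mu_0)$, some prior with affinity at most $2$ has separation greater than $u$ from $\mu_0$. By~\eqref{eq:cs}, a test of level $1/4$ has average power at most $2^{-1/2}<3/4$ under this prior. Thus $\Omega_n\le\tau_n$.

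Conversely, every prior on $\{\mu:d(\theta(\mu),\theta(\mu_0))>\Omega_n(\mu_0)\}$ has affinity greater than $2$. Lemma~\ref{lem:simple} with $K=2$ and $\lambda=4$ gives $\tau_{16n}\le\Omega_n$. Now apply Theorem~\ref{thm:unique} and~\eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Put $\lambda=\kappa/8>1$ and $c'=(c+2)/2\in(2,c)$. We first assume that $\mc{M}$ is finite. Split the observation into two independent observations of sample size $4\lambda n$, by adding and subtracting an independent copy of the noise.

\paragraph{Tests.}
Fix $u$ with $\ell(u)>0$, and set $e(\mu)=4r(\mu)/\ell(u)$. Let $\mc{M}_0,\mc{M}_1\subset\mc{M}$ have images under $\theta$ at distance at least $2u$. We claim that some test between them errs with probability at most $e(\mu)^\lambda$ at each $\mu\in\mc{M}_0\cup\mc{M}_1$.

The claim is trivial at points with $e(\mu)\ge1$, so discard them. If either set is then empty, use a constant test. Otherwise, every prior $\pi_1$ on $\mc{M}_1$ has $\int r\,d\pi_1\le\ell(u)/4$. Inequality~\eqref{eq:cri} then forces
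\[
\aff{P^n_{\pi_1}}{P^n_{\pi_0}}\int r\,d\pi_0\ge\ell(u)/4
\]
for every prior $\pi_0$ on $\mc{M}_0$. This is the hypothesis of Lemma~\ref{lem:smooth}. Let $W_0$ be the resulting statistic, computed from the first observation. Let $W_1$ be the statistic obtained by exchanging the two sets, computed from the second. Decide for $\mc{M}_1$ when $W_0\ge W_1$. For $\mu\in\mc{M}_0$, the error probability is at most $\E_\mu[W_0]\,\E_\mu[W_1^{-1}]\le e(\mu)^\lambda$. The case $\mu\in\mc{M}_1$ is symmetric.

\paragraph{Confidence sets.}
Partition $\R^k$ into half-open cubes of diameter $(c'-2)u/2$. The closed ball of radius $u$ around any $\theta(\mu)$ meets at most $N$ cubes, where $N$ depends only on $k$ and $c$. Give the cubes independent uniform labels in $\{0,1\}$. For a labeling $\sigma$, let $\mc{M}_i^\sigma$ consist of those $\mu$ whose ball meets only cubes labeled $i$. Balls from the two sets are disjoint, so the previous step provides a test between $\mc{M}_0^\sigma$ and $\mc{M}_1^\sigma$. Only finitely many such pairs of sets occur.

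With the data held fixed, let $s_\mu$ be the probability over $\sigma$ that $\mu$ belongs to one of the two sets and the test selects the other. Then $\E_\mu[s_\mu]\le e(\mu)^\lambda$.

Suppose that $\|\theta(\mu)-\theta(\mu')\|\ge c'u$. No cube meets both balls, so $\mu$ and $\mu'$ fall in opposite sets with probability at least $2\cdot4^{-N}$. When they do, the test rules out one of them, so $s_\mu+s_{\mu'}\ge2\cdot4^{-N}$. It follows that $S_u=\{\mu:s_\mu<4^{-N}\}$ satisfies
\begin{equation}
\label{eq:Su}
\|\theta(\mu)-\theta(\mu')\|<c'u\ \ \text{for }\mu,\mu'\in S_u,
\qquad
P_\mu(\mu\notin S_u)\le4^N\Big(\frac{4r(\mu)}{\ell(u)}\Big)^\lambda .
\end{equation}

\paragraph{Combining the scales.}
Let $\mc{U}=\{\|\theta(\mu)-\theta(\mu')\|/c':\mu,\mu'\in\mc{M}\}$. Let $J$ be the finite set of integers $j$ for which some $u\in\mc{U}$ has $2^j\le\ell(u)<2^{j+1}$, and let $u_j$ be the least such $u$. Let $\wh\jmath$ be the least element of $J\cup\{\infty\}$ for which
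\[
\bigcap_{i\in J,\ i\ge\wh\jmath}S_{u_i}
\]
is non-empty, where an intersection over no indices is $\mc{M}$. Let $\wh\mu$ be the first element of this set in a fixed ordering of $\mc{M}$, and put $\wh\theta=\theta(\wh\mu)$.

Fix $\mu$, and write $r=r(\mu)$ and $L=\ell(\|\wh\theta-\theta(\mu)\|/c')$. If $2^j\le L<2^{j+1}$, then $j\in J$ and $\|\wh\theta-\theta(\mu)\|\ge c'u_j$. In that case $\mu\notin S_{u_i}$ for some $i\ge j$. Indeed, otherwise $\wh\jmath\le j$, so both $\mu$ and $\wh\mu$ lie in $S_{u_j}$, contrary to~\eqref{eq:Su}. A union bound gives
\[
P_\mu(2^j\le L<2^{j+1})\le2\cdot4^N(4r2^{-j})^\lambda .
\]
We use this bound when $2^j>4r$ and the trivial bound otherwise, obtaining
\[
\E_\mu[L]\le16r+16\cdot4^Nr\sum_{j:\,2^j>4r}(4r2^{-j})^{\lambda-1}
\le16\Big(1+\frac{4^N}{1-2^{1-\lambda}}\Big)r .
\]

\paragraph{Infinite parameter sets.}
Let $\ell_-(t)=\sup_{s<t}\ell(s)$, with $\ell_-(0)=0$. This function is lower semicontinuous, and $\ell(t/c)\le\ell_-(t/c')\le\ell(t/c')$. Compactify $\R^k$ by one point, at which the loss is $\sup\ell$. The bound just proved holds for the loss $\ell_-(\cdot/c')$ on each finite subset of $\mc{M}$, always with the same constant. By compactness, one randomized rule attains it on all of $\mc{M}$. Replacing the decision $\infty$ by $0$ does not increase the loss. This proves the first claim.

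\paragraph{The constants cannot be lowered.}
Both examples have $\mc{M}=\{\mu_0,\mu_1\}$ and $\theta(\mu_0)=0$. Only point masses have positive separation, so only they need to be checked in~\eqref{eq:cri}.

Let $\kappa<8$. Take $n\|\mu_1-\mu_0\|^2=x$, $\theta(\mu_1)=2c$, $\ell(t)=1\{t\ge1\}$, and $r\equiv e^{-x}$. The affinity is $e^x$, so~\eqref{eq:cri} holds. No decision has zero loss at both points. At sample size $\kappa n$, one of the two risks is therefore at least $\Phi(-\sqrt{\kappa x}/2)=e^{-(\kappa/8+o(1))x}$. Its ratio to $r$ diverges as $x\to\infty$.

Let $c<2$. Take $\theta(\mu_1)=1$, $\ell(t)=1\{t>0\}+x\,1\{t>1/2\}$, $r(\mu_0)=\delta$, and $r(\mu_1)=1$. Since $\ell(1/2)=r(\mu_1)$ and affinities are at least one,~\eqref{eq:cri} holds in both directions. An estimator with risk at most $C\delta$ at $\mu_0$ has $P^{\kappa n}_{\mu_0}(\wh\theta\ne0)\le C\delta$. For small $\delta$, inequality~\eqref{eq:cs} gives $P^{\kappa n}_{\mu_1}(\wh\theta=0)\ge1/2$. Its risk at $\mu_1$ is then at least $\ell(1/c)/2\ge x/2$, and $x$ is arbitrary. \qed

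\subsection{Proof of Theorem~\ref{thm:exist}}
\label{sec:proof-exist}

\paragraph{(C1) implies (A).}
Let $m=\lfloor n/9\rfloor$. Under (C1), the function $r=B_m^p/c_1$ obeys~\eqref{eq:cri} at sample size $m$, because the right side vanishes. Apply Theorem~\ref{thm:converse} with $\kappa=9$ and $c=3$, and use~\eqref{eq:rate} to pass from $B_m$ to $B_n$.

\paragraph{(C2) implies (S).}
Given $M$, take $K$ from (C2) and let $\epsilon=(4K)^{-1}(2K)^{-p}$. Suppose that $\mc{R}_n(\wh\theta,\mu_0)\le\epsilon$, and let $\pi$ be the prior that (C2) provides at $\mu_0$. The event $E=\{\|\wh\theta-\theta(\mu_0)\|>B_n(\mu_0)/(2K)\}$ has probability at most $1/(4K)$ under $\mu_0$. By~\eqref{eq:cs}, $P^n_\pi(E)\le1/2$, so some $\mu$ in the support of $\pi$ has $P^n_\mu(E^c)\ge1/2$. On $E^c$,
\[
\|\wh\theta-\theta(\mu)\|\ge\tfrac12\|\theta(\mu)-\theta(\mu_0)\|\ge\tfrac12MB_n(\mu).
\]
Thus $\mc{R}_n(\wh\theta,\mu)\ge(M/2)^p/2$, which is arbitrarily large for large $M$.

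\paragraph{A benchmark satisfies (C1).}
Take the confidence ball of Section~\ref{sec:proof-unique} with $\gamma=1/2$, and priors with separation $\Delta>0$. Let $E$ be the event that the ball contains $\theta(\mu)$ for some $\mu$ in the support of $\pi_1$. Coverage gives $P^n_{\pi_1}(E)\ge1/2$. For $\mu$ in the support of $\pi_0$, the event $E$ implies $U_n\ge\Delta/B_n(\mu)$. By~\eqref{eq:U}, $P^n_\mu(E)\le\sqrt{V_\gamma}\,B_n(\mu)^p/\Delta^p$. Inequality~\eqref{eq:cs} now gives (C1) with $c_1=1/(4\sqrt{V_\gamma})$.

\paragraph{A benchmark satisfies (C2).}
Let $C_1=C_04^b$, so that $B_n\le C_1B_{4n}$. Apply Lemma~\ref{lem:notest} at sample size $4n$, with $C_1M$ in place of $M$, to obtain $\eta$ and the set $\mc{Q}$. Put $K=\max\{\eta^{-2},C_1/\eta\}$. Then $\mc{Q}$ is contained in the set displayed in (C2). If no prior on $\mc{Q}$ had $\aff{P^n_\pi}{P^n_{\mu_0}}\le K$, Lemma~\ref{lem:simple} with $\lambda=1$ would give a test at sample size $4n$ with errors at most $K^{-1/2}\le\eta$. This contradicts Lemma~\ref{lem:notest}.

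Finally, for a power loss, any sequence equivalent to a benchmark is itself a benchmark. The last claim of the theorem therefore follows from Corollary~\ref{cor:modulus}. \qed

\end{document}
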